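# Randomized Linear Time Matching Beyond Ratio 1/2 Takes Θ(n) Bits of Working Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much working memory is needed to approximate a maximum weight matching in linear time, when the graph is given by read-only adjacency arrays and the output is write-only. For every fixed $\varepsilon>0$, repeated runs of the Path Growing Algorithm of Drake and Hougardy give a randomized algorithm for arbitrary graphs with expected performance ratio $1-\varepsilon$, running time $O(n+m)$ and $O(n)$ bits of memory. This is less than it takes to store a matching. Conversely, there is a $\delta>0$, depending only on $\varepsilon$, such that every algorithm with $S\le\delta n$ bits and ratio $1/2+\varepsilon$ needs time $\Omega((n/S)^\delta(n+m))$ on some unweighted bipartite graph. For such graphs the constant $1/2$ cannot be lowered if only accesses to the input are counted and random data can be reread for free.

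**Keywords.** approximation algorithms, maximum weight matching, space-efficient algorithms, time–space tradeoffs

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices, $m$ edges and positive edge weights $w$. A *matching* is a set of pairwise disjoint edges, and the weighted matching problem asks for one of largest total weight. We denote this weight by $\nu(G)$. An algorithm has *performance ratio* $c$ if it always returns a matching and the expected weight of this matching is at least $c\,\nu(G)$.

Preis [19] gave the first linear time algorithm with ratio $1/2$. Drake and Hougardy [10] reached the same ratio with their much simpler Path Growing Algorithm. The ratio was raised to $2/3-\varepsilon$ in [20] and [18], and finally to $1-\varepsilon$ by Duan and Pettie [11].

These algorithms are meant for very large graphs, where memory matters as well as time. Here the Path Growing Algorithm has an advantage that its successors lost: apart from a few counters it needs only one bit per vertex. The later algorithms keep a matching and improve it, which already takes $\Omega(n\log n)$ bits. The same holds for the streaming algorithms in [1, 2, 13, 14], which were designed to save memory.

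In this paper we ask how much memory is needed to beat $1/2$ in linear time. The input consists of read-only adjacency arrays. A *probe* returns the degree of a vertex, or its $i$-th neighbor together with the edge weight. The edges of the matching are written to an output that cannot be read again. We use a random access machine with words of $\Theta(\log n)$ bits, and weights are integers that fit into $O(1)$ words. We prove the following for every fixed $\varepsilon>0$.

* A randomized algorithm achieves ratio $1-\varepsilon$ in arbitrary weighted graphs in linear time with $O(n)$ bits (Theorems 1 and 2).
* With $o(n)$ bits, no linear time algorithm achieves ratio $1/2+\varepsilon$, even in unweighted bipartite graphs. With $n^{1-\Omega(1)}$ bits, the worst case exceeds linear time by a factor $n^{\Omega(1)}$ (Theorem 3).

So every fixed ratio strictly between $1/2$ and $1$ takes $\Theta(n)$ bits. The lower bound needs no complexity assumption. It counts only probes and allows random data to be reread for free. In that model, ratio $1/2-\varepsilon$ is possible for unweighted bipartite graphs with linearly many probes and $O(\log^4 n)$ bits (Theorem 4).

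Chakrabarti and Chen [9] asked for time–space tradeoffs for finding large matchings outside the streaming model. We know of no earlier superlinear bound of this kind for a constant ratio below 1. Two results are closest to ours. Assadi, Jiang and Xiang [3] showed that $1/2$ is optimal for semi-streaming algorithms that read the edges once, in an order chosen by an adversary. Behnezhad, Roghani and Rubinstein [6] showed that a local computation algorithm needs many probes per answer to describe a nearly maximum matching. In our setting an algorithm may read the input repeatedly, in any order, and share its work between output edges. We use the random walk construction of [3], an idea of [6] for making information decay along paths, and the method of Borodin and Cook [8].

## 2 The Iterated Path Growing Algorithm

The Path Growing Algorithm walks from the current vertex along a heaviest edge to a vertex that has not been removed, and removes the vertex it leaves. When it gets stuck it starts a new path. It puts the traversed edges alternately into two matchings. We write $\mathrm{Paths}(G,w)$ for their union. Edges of nonpositive weight are ignored, and all arbitrary choices follow a fixed rule. The proof of Theorem 2 in [10] shows that

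$$w(\mathrm{Paths}(G,w))\ge w(M)\quad\text{for every matching } M. \tag{1}$$

Our algorithm is shown in Figure 1. We assume $\varepsilon<1$ and $m\geq 1$.

```
IteratedPathGrowing (G = (V,E), w, ε)

 1  L := ⌈5/ε⌉,  λ := least power of two ≥ 12·L·2^L,  k := λ²,  M := ∅
 2  W := w(Paths(G,w));  from now on read w(e) as ⌊L·n·w(e)/W⌋
 3  repeat L·2^L times begin
 4      split V at random into two sides, separating the ends of each edge of M
 5      let G' consist of the edges between the two sides;  X := ∅
 6      for j := 0 to k−1 do add Paths(G', w_j) to X
 7      keep only the copies in X that are among the k heaviest at both ends
 8      M := Halve(X)
 9  end
10  output M
```

*Figure 1: The Iterated Path Growing Algorithm.*

In line 4 an independent fair coin is used for every edge of $M$ and for every vertex not covered by $M$. This way of passing to bipartite graphs goes back to [16].

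The set $X$ is a multiset, and we call its elements *copies*. The weights $w_j$ in line 6 make overloaded vertices expensive, as is usual in algorithms for packing programs; see for example [1]. For an integer $t\ge1$, let $d_j(v,t)$ be the number of copies at $v$ of weight at least $t$ after $j$ runs. Define

$$x_j(v,t):=\max(0,\,d_j(v,t)-j),\qquad w_j(uv):=\sum_{t=1}^{w(uv)}\bigl(\lambda-x_j(u,t)-x_j(v,t)\bigr).$$

In line 7 every vertex breaks ties in a fixed order. Afterwards $X$ is a bipartite multigraph of maximum degree at most $k$.

The procedure Halve rounds $X$ by degree splitting, a standard method; compare [12]. It performs the following step $\log_2k$ times.

1. Every vertex groups its copies into pairs, leaving at most one over. The two copies of a pair are *partners*.
2. Every copy draws a value, consisting of a random rank in $\{1,\dots,k^2\}$ and a random bit.
3. For $k$ synchronous rounds, every copy replaces its value by one of least rank among its own value and the values of its partners. A value taken from a partner has its bit flipped.
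4. A copy survives if its bit is 1 and all its partners have bit 0.

At most one copy of each pair survives. So each step halves the bound on the degrees, and the result is a matching.

## 3 The running time and the memory are linear

**Theorem 1** *The Iterated Path Growing Algorithm can be implemented with running time $2^{O(1/\varepsilon)}(n+m)$ and $2^{O(1/\varepsilon)}n$ bits of working memory.*

**Proof.** A run of Paths scans every adjacency array once and needs one bit per vertex to mark the removed vertices. We never store its edges. Whenever we need them we *replay* the run. The weights of line 2 are computed when they are read. By (1) we have $W\ge\nu(G)$, so after line 2 every matching has weight at most $Ln$.

Line 6 produces $2k$ matchings. For each of them we store the numbers $a(v)$, where $a(v)$ is the weight of the edge at $v$, or 0 if there is none. From the numbers stored for the first $j$ runs, $w_j(uv)$ can be computed in time polynomial in $k$, because $d_j(v,\cdot)$ is a step function with at most $2j$ steps. The graph $G'$ is described by $n$ bits. So every run can be replayed.

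We store the numbers of one matching as the string $1^{a(1)}0\,1^{a(2)}0\cdots1^{a(n)}0$, which has length $O(Ln)$. To build it, divide the vertices into blocks of $\lceil\log_2 n\rceil$. A first replay computes the length of the part belonging to each block, and we allocate these parts. A second replay inserts the numbers. With shifts and lookup tables of $o(n)$ bits, an insertion into a part of length $\ell$ takes time $O(1+\ell/\log n)$. Each part receives at most $\lceil\log_2 n\rceil$ insertions, so all insertions take time $O(Ln)$.

For a bit string of length $\ell$ one can build, in time $O(\ell)$ and with $O(\ell)$ bits, an index that returns the position of the $i$-th zero in constant time [4]. This gives constant time access to $a(v)$.

For lines 7 and 8, every vertex has a record of $O(\log k)$ bits for each of the $2k$ matchings. It holds the status, the partner at this vertex and the value of the corresponding copy. A vertex can compare its own records directly. One replay of all runs lets the two ends of every copy exchange their records. Hence line 7 and each round of Halve take $O(k)$ replays.

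Lines 4 and 10 are also carried out by replays. After line 4 has written the new sides, the data of the previous iteration is discarded. The time is therefore $k^{O(1)}(n+m)$ and the memory is $k^{O(1)}n$ bits. □

## 4 The performance ratio is 1 − ε

**Lemma 1** *After line 7 the multiset $X$ has weight at least $(1-5/\lambda)\,k\,\nu(G')$.*

**Proof.** Write $\nu=\nu(G')$, and let $X_j$ be the multiset after $j$ runs. All sums range over the pairs $(v,t)$. Every run adds two matchings, so $\sum d_j=2w(X_j)\le4j\nu$. Hence at most $4\nu$ pairs have $x_j>0$. Consider

$$\Phi_j:=\lambda\,w(X_j)-\tfrac12\sum x_j^2 .$$

Let $P=\mathrm{Paths}(G',w_j)$, and let $c(v,t)\in\{0,1,2\}$ count the edges of $P$ at $v$ of weight at least $t$. If $x_j=0$ and $c\le1$, then $x_{j+1}=0$. In all other cases

$$\tfrac12x_{j+1}^2\le\tfrac12x_j^2+x_j\,(c-1)+\tfrac12 .$$

At most $w(P)\le2\nu$ pairs have $c=2$, so there are at most $6\nu$ such cases. This gives

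$$\Phi_{j+1}-\Phi_j\ \ge\ \lambda w(P)-\sum x_jc+\sum x_j-3\nu\ =\ w_j(P)+\sum x_j-3\nu .$$

Let $M^*$ be a maximum weight matching of $G'$. By (1) we have $w_j(P)\ge w_j(M^*)\ge\lambda\nu-\sum x_j$. Therefore $\Phi_k\ge k(\lambda-3)\nu$.

The copies at $v$ other than the $k$ heaviest have total weight $\sum_tx_k(v,t)$. So line 7 deletes weight at most $\sum x_k$. We apply $x\le x^2/(2\lambda)+\lambda/2$ to the at most $4\nu$ positive terms and obtain

$$w(X_k)-\sum x_k\ \ge\ \Phi_k/\lambda-2\lambda\nu\ \ge\ (1-5/\lambda)k\nu .\qquad\square$$

**Lemma 2** *Let $\lambda\ge8$ be a power of two and $k=\lambda^2$. In a bipartite multigraph of maximum degree at most $k$, every copy survives Halve with probability at least $(1-7/\lambda)/k$.*

**Proof.** Consider one step. The partner relation arranges the copies into paths and cycles. The cycles are even, because consecutive pairs are formed on opposite sides. We measure distances in these paths and cycles.

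Fix a copy $e$ and let $B$ be the set of copies at distance at most $k+1$ from it. Suppose that the least rank in $B$ is drawn by a single copy $f$, and that $f$ has distance at most $k-1$ from $e$. Then $e$ and its partners all end with the value of $f$, flipped according to the parity of their distance. So $e$ survives with probability $1/2$.

The least rank is tied with probability at most $|B|/k^2\le3/k$. At most four copies have distance $k$ or $k+1$, and if there is one then $|B|>k$. So the supposition fails with probability at most $7/k$. The claim follows because there are $\log_2k\le\lambda$ steps. □

**Theorem 2** *The Iterated Path Growing Algorithm has performance ratio $1-\varepsilon$ on arbitrary weighted graphs.*

**Proof.** The rounding in line 2 costs an optimal matching at most $\frac n2\cdot\frac W{Ln}\le\nu(G)/L$ in terms of the original weights. From now on we use the rounded weights, and $\nu$ denotes their optimum in $G$.

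We use the familiar decomposition into short augmentations; compare [18]. Let $M$ be the current matching and $M^*$ an optimal one. The components of $M\cup M^*$ are paths and even cycles. In a component with $c>L$ edges of $M^*$, number these edges consecutively modulo $c$. Delete the $\lceil c/L\rceil$ edges with numbers $i,i+L,i+2L,\dots$ for a random $i$. Every edge is deleted with probability at most $2/L$. So there is a matching $N\subseteq M^*$ with $w(N)\ge(1-2/L)\nu$ such that every component of $M\cup N$ has at most $L$ edges of $N$.

The sides of the vertices in such a component depend on at most $L+1$ coins. Two of their outcomes put the whole component into $G'$, so this happens with probability at least $2^{-L}$. Replace $M$ by $N$ in those components that lie in $G'$ and in which $N$ is heavier. This shows that

$$\mathbf E\,\nu(G')\ge w(M)+2^{-L}\bigl(w(N)-w(M)\bigr).$$

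By Lemmas 1 and 2 the next matching $M'$ satisfies

$$\mathbf E\,w(M')\ \ge\ \mathbf E\,\nu(G')-12\nu/\lambda\ \ge\ w(M)+2^{-L}\bigl((1-3/L)\nu-w(M)\bigr).$$

After $L2^L$ iterations the expected weight is at least $(1-e^{-L})(1-3/L)\nu\ge(1-4/L)\nu$. Together with line 2 the ratio is at least $1-5/L\ge1-\varepsilon$. □

## 5 Half of a matching can be hidden

We now construct the inputs for the lower bound. They have a nearly perfect matching of *special* edges, while the other edges are covered by about a quarter of the vertices. The edges come in levels, and each level is rarer than the previous one by a factor of order $d$. The idea is that a special edge can be told apart from the other edges of its level only by finding an edge of a higher level nearby.

Fix a large integer $r$ and put $\eta=1/r$. In this section and the next, hidden constants depend only on $r$.

The labels defined now are a variant of the delayed and reflected random walks of [3]. Consider the walk that starts at $r$, makes random steps $\pm1$ and stops at $0$ or $4r$. It reaches a point $x\in\{r,\dots,4r\}$ with probability $r/x$. Choose $h$ such that it has stopped after $h$ steps with probability at least $1-\eta$, and put $T=2hr$.

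A *label* is a tuple $(s;z_1,\dots,z_T)$ with $s\in\{1,\dots,T\}$ and $z_j=\pm1$. Let $\Lambda$ be the set of labels. The *position* of a label at a time $t\ge s$ is that of the walk after the steps $z_{s+1},\dots,z_t$. Its *$t$-type* is $(s;z_1,\dots,z_t)$. Two $t$-types are *complementary* if both have $s\le t$ and their positions at time $t$ add up to $4r$. A label is *low* if it reaches $0$ by time $T$ without ever reaching $4r-2$. Otherwise it is *high*.

**Lemma 3** *At most $(1/4+2\eta)|\Lambda|$ labels are high. There is an injective map $\varphi$ from a set of at least $(1-4\eta)|\Lambda|$ labels into $\Lambda$, together with times $t(a)\in\{1,\dots,T-1\}$, such that the $t(a)$-types of $a$ and $\varphi(a)$ are complementary.*

**Proof.** A high label has $s>T-h$, or has not stopped after $h$ steps, or reaches $4r-2$. The fraction of high labels is thus at most $\eta/2+\eta+r/(4r-2)\le1/4+2\eta$.

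Sort the sequences $\omega_1,\omega_2,\dots$ in $\{\pm1\}^h$ by decreasing maximum of their walks. For $r\le x\le4r$, a fraction of at least $r/x-\eta$ has maximum at least $x$. Put $K=\lceil(1-3\eta)2^h\rceil$. For $i\le K$ let $x$ and $y$ be the maxima of $\omega_i$ and $\omega_{K+1-i}$. At most $i-1$ sequences exceed $x$, and at most $K-i$ exceed $y$. If $x+y<4r$, this would give

$$\frac{K-1}{2^h}\ \ge\ \frac r{x+1}+\frac r{y+1}-2\eta\ \ge\ \frac{4r}{4r+1}-2\eta\ \ge\ 1-3\eta,$$

contrary to the choice of $K$. So $x+y\ge4r$. Hence $\omega_i$ visits $\min(x,3r)$ after some number $\tau_i\le h$ of steps, and $\omega_{K+1-i}$ visits $4r-\min(x,3r)$ after $\tau_i'\le h$ steps.

For every $i\le K$ and every $t$ with $h<t\le T-h$, take the labels with $s=t-\tau_i$ and $(z_{s+1},\dots,z_{s+h})=\omega_i$. Give them the time $t$, and let $\varphi$ map them bijectively to the labels with $s=t-\tau_i'$ and $(z_{s+1},\dots,z_{s+h})=\omega_{K+1-i}$. Different pairs $(i,t)$ have disjoint domains and disjoint images. The fraction of labels used is at least $(1-3\eta)(1-2h/T)\ge1-4\eta$. □

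For every $t<T$ and every ordered pair $(A,B)$ of complementary $t$-types, fix a bijection $\psi_{AB}$ from the labels of type $A$ to those of type $B$. Choose it so that $\psi_{AB}(a)=\varphi(a)$ whenever $t(a)=t$ and $\varphi(a)$ has type $B$.

Let $d$ be a sufficiently large integer, and put $\Delta=d^T$ and $\pi_t=r^2d^{\,t-T}$. Figure 2 describes how one neighbor of a vertex with label $a$ is distributed. The offers in line 1 have total probability at most $2|\Lambda|/d\le1/2$. The exception in line 6 makes information about a label decay along a path. It plays the role of the mixer vertices of [6].

```
Neighbor (a)

1  offer each pair (t,B), with 1 ≤ t < T and B a t-type, with probability d^(−t);
   with the remaining probability return "empty"
2  let A be the t-type of a;  if A and B are not complementary return "empty"
3  with probability π_t return a special edge of level t to the label
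   ψ_AB(a) if the vertex is on the left, and ψ_BA^(−1)(a) if it is on the right
4  choose J uniformly from {1,…,T}
5  let b have t-type B, and z_j(b) := −z_j(a) for all j > t
6  if J > t replace z_J(b) by a random sign
7  return an ordinary edge of level t to the label b
```

*Figure 2: The distribution of one neighbor. At most one offer is made.*

The *kind* of an edge consists of its level and of whether it is special. Let $p(a,b,c)$ be the probability that a left label $a$ gets an edge of kind $c$ to the label $b$. By symmetry this is also the probability that a right label $b$ gets an edge of kind $c$ to the label $a$. It is a multiple of $1/(2T\Delta)$.

Let $N_0$ be a multiple of $2T\Delta$, and put $N=|\Lambda|N_0$ and $n_1=\Delta N$. The random graph $\mathcal G$ is built as follows.

* There are $\Delta$ left and $\Delta$ right *groups*, each a fixed set of $N$ vertices. Every group is labeled uniformly at random, with each label used $N_0$ times.
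* Between every left and every right group we independently place a matching with kinds on its edges. It is uniform among those that have exactly $N_0\,p(a,b,c)$ edges of kind $c$ from label $a$ to label $b$, for all $a,b,c$.
* For each of these matchings and each of its two groups there is a new vertex, called a *hub*. It is joined to the vertices of the group that the matching misses, and lists them in random order.

A vertex in a group has one array entry, called a *slot*, for each group on the other side. The slot holds its partner in that group or else the hub. The graph is simple and bipartite and has at most $2\Delta n_1$ edges. All degrees are fixed in advance, and hubs have degree at least $N/2$. Labels and kinds are not part of the input.

**Lemma 4** *We have $\mathbf E\,\nu(\mathcal G)\ge(1-5\eta)n_1$. Every matching of $\mathcal G$ has at most $(1/2+4\eta)n_1+2\Delta^2$ edges that are not special.*

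**Proof.** Consider the special edges of level $t(a)$ from a left label $a$ to the right label $\varphi(a)$, for all $a$ in the domain of $\varphi$. These labels are carried by $n'\ge(1-4\eta)n_1$ vertices on each side. Every slot of such a vertex holds one of these edges independently with probability $r^2/\Delta$. Its degree in this subgraph has mean $r^2$ and variance at most $r^2$, so its expected excess over $r^2$ is at most $r/2$.

Deleting the excess leaves a graph of maximum degree at most $r^2$, with at least $(r^2-r)n'$ edges in expectation. By König's edge coloring theorem it is a union of $r^2$ matchings. This proves the first claim.

For the second claim it suffices, by Lemma 3, to show that every ordinary edge has a high end. Suppose both ends of an ordinary edge of level $t$ are low. At time $t$ their positions add up to $4r$, so neither is at $0$. Until the first of them reaches $0$, they move in opposite directions with at most one exception. At that moment the other one is at $4r-2$ or higher, a contradiction. □

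## 6 With o(n) bits the ratio in linear time is at most 1/2

A *probing algorithm with $S$ bits* has, for each $n$, at most $2^S$ states. In each step it makes a probe, writes an edge or halts. Its behavior may depend in any way on its state, on the answer to the current probe, on fresh coins, and on random data that is drawn once, independently of the input. Only probes are counted. A random access machine with $S$ bits, including its registers, is a special case.

**Theorem 3** *For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds for all integers $n,S$ with $1\le S\le\delta n$. Every probing algorithm with $S$ bits and performance ratio $1/2+\varepsilon$ on unweighted bipartite graphs with $n$ vertices makes, on some such graph, an expected number of at least*

$$\delta\,(n/S)^\delta\,(n+m)$$

*probes.*

The main step is an exponential moment bound. It will allow us to consider all states of the memory at once.

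**Lemma 5** *Let a decision tree make at most $Q\le N_0/16$ probes to $\mathcal G$ and then select at most $q$ of the edges it has seen. The number $Z$ of selected special edges satisfies*

$$\mathbf E\,2^Z\le\exp\Bigl(O\Bigl(\frac{Q^2}N+\frac Q{d\Delta}+\frac qd\Bigr)\Bigr).$$

**Proof.** We may assume that the tree never asks for a degree, never repeats a probe, and never probes a slot whose edge it has already seen from the other end.

A vertex in a group is *touched* once it has occurred in a probe or an answer. At most $2Q$ vertices are touched. An answer that is an already touched vertex is a *collision*. The *history* consists of the answers, the labels of the touched vertices, and the kinds of the edges by which a slot led to an untouched vertex.

*Step 1: replacing the graph by a forest.* Consider the following ideal experiment. An untouched vertex that is named in a probe becomes a root and gets a uniformly random label. Every probe returns each touched vertex with probability $4/N_0$. With the remaining probability it is answered as follows.

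* For a slot of $v$, run Neighbor on the label of $v$. If the result is empty, return the hub. Otherwise return a uniformly random untouched vertex of the group to which the slot points. It gets the resulting label and becomes a child of $v$.
* For an entry of a hub, return a uniformly random untouched vertex of its group. It becomes a root and gets label $a$ with probability proportional to the probability that Neighbor$(a)$ is empty.

If the answers become impossible for $\mathcal G$, the tree stops and selects nothing.

We compare this with the real experiment. Condition on the history so far and, in addition, on the kinds of the edges seen in collisions. The labelings, matchings and hub orders are then uniform among those consistent with this information.

The untouched vertices of a group are interchangeable. So a newly named vertex has a given label with probability at most $N_0/(N-2Q)$, and all untouched vertices of a group are equally likely as an answer with a given label and kind.

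Within one matching and its hub lists, vertices of the same group and label whose slots have not been seen are also interchangeable. Each such class has at least $N_0-2Q$ members. So every outcome of a slot is at most $N_0/(N_0-2Q)$ times as likely as under Neighbor. Also, a given touched vertex is returned with probability at most $1/(N_0-2Q)\le2/N_0$. The corresponding bounds hold for a hub, which returns a uniformly random neighbor not yet listed and has degree at least $N_0$.

Hence every collision is at most half as likely as in the ideal experiment, and every other step is at most $1+O(Q/N)$ times as likely. A complete history $R$ with $c(R)$ collisions therefore satisfies

$$2^{c(R)}\,\Pr\nolimits_{\rm real}[R]\le e^{O(Q^2/N)}\,\Pr\nolimits_{\rm ideal}[R].$$

Let $Z'$ count the selected special edges of the forest. Since $Z\le Z'+c(R)$, we get

$$\mathbf E_{\rm real}\,2^Z\le e^{O(Q^2/N)}\,\mathbf E_{\rm ideal}\,2^{Z'}.\tag2$$

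*Step 2: postponing random choices.* In the ideal experiment we postpone the random choices in lines 3–6 of Neighbor until they are needed. Making them is called *opening* the edge. The label of a root is known at once. For a child reached by an edge of level $t$, the $t$-type is known at once.

To answer a probe at $v$ with offer $(t,B)$, we only need the $t$-type of $v$. We get it from the calls $\mathrm{Find}(v,j)$ for $j=1,\dots,t$.

The call $\mathrm{Find}(v,j)$ determines $z_j$ at $v$ by climbing towards the root. It stops at a vertex where $z_j$ is known. At any other vertex the edge to the parent has level less than $j$, and we open it if it is still closed. There are three cases.

* The edge is ordinary and $J\ne j$. The climb continues at the parent, whose $z_j$ has the opposite sign.
* The edge is ordinary and $J=j$. The random sign gives $z_j$, and the climb ends.
* The edge is special. The climb ends, and we call Find at the parent for all $T$ coordinates. After that the labels of both ends are known, so no later climb uses this edge.

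Let $Y$ be the number of special edges opened during $\mathrm{Find}(v,j)$, including the nested calls. We claim that, conditioned on everything before the call,

$$\mathbf E\,2^Y\le1+4T\pi_{j-1}.\tag3$$

We use induction on the depth of $v$. For a root, $Y=0$. Otherwise, every edge newly opened by the climb ends it with probability at least $1/T$. So the climb opens at most $T$ edges in expectation, and it ends at a special edge with probability at most $T\pi_{j-1}$. In that case the edge contributes a factor 2. By induction the nested calls contribute an expected factor of at most $(1+4Tr^2/d)^T\le2$. This proves (3).

A probe gets an offer of level $t$ with probability at most $|\Lambda|d^{-t}$, and then it needs only coordinates $j\le t$. So the number $Y$ of special edges opened during one probe satisfies, conditioned on the past,

$$\mathbf E\,2^Y\le1+\sum_{t<T}|\Lambda|\,d^{-t}\bigl((1+4T\pi_{t-1})^T-1\bigr)=1+O\Bigl(\frac1{d\Delta}\Bigr),$$

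because $d^{-t}\pi_{t-1}=r^2/(d\Delta)$.

At the end the selection is determined by the answers. The selected edges that are still closed are special independently, each with probability at most $r^2/d$. Hence

$$\mathbf E_{\rm ideal}\,2^{Z'}\le\bigl(1+O(1/(d\Delta))\bigr)^Q\,(1+r^2/d)^q .$$

Together with (2) this proves the lemma. □

**Proof of Theorem 3.** We may assume $\varepsilon\le1/2$. Choose $r>12/\varepsilon$ and put

$$d=\bigl\lfloor(n/(4S))^{1/(3T+2)}\bigr\rfloor .$$

If $\delta$ is small enough, then $d$ is as large as we need. Choose $N_0$ as large as possible with $2n_1+2\Delta^2\le n$, and add isolated vertices to $\mathcal G$ until it has $n$ vertices. Since $n\ge4d^2\Delta^3S$, we have

$$n_1\ge n/4,\qquad N\ge d^2\Delta^2S,\qquad 2\Delta^2\le\eta n_1,\qquad n+m\le3\Delta n_1 .$$

Let $\gamma>0$ be a small constant. Suppose that the expected number of probes is at most $\eta\gamma d\Delta n_1$ on every outcome of $\mathcal G$. Call a run *short* if it makes at most $\gamma d\Delta n_1$ probes. A run is short with probability at least $1-\eta$.

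Following [8], we cut the run into phases. A phase ends as soon as it has made $d\Delta S$ probes or written $dS$ edges. A short run has at most

$$B=\gamma n_1/S+n/(dS)+1$$

phases. Fix the random data, and fix a separate sequence of coins for each phase.

For a given phase, each possible starting state $\sigma$ now defines a decision tree. For every pair of a left and a right vertex that it writes, we add one probe to see whether the pair is an edge. The tree selects the pairs that are edges. Lemma 5 applies with $Q=2d\Delta S$ and $q=dS$. So the number $Z_\sigma$ of special edges selected satisfies $\mathbf E\,2^{Z_\sigma}\le2^{O(S)}$. By Jensen's inequality,

$$\mathbf E\max_\sigma Z_\sigma\le\log_2\sum_\sigma\mathbf E\,2^{Z_\sigma}=O(S).$$

Short runs therefore contribute $O(BS)=O(\gamma+1/d+S/n)\,n_1$ to the expected number of special edges written. This is at most $\eta n_1$ for small $\gamma$ and large $d$. The other runs contribute at most $\eta n_1$.

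By Lemma 4 the expected size of the output is at most $(1/2+7\eta)n_1$. But the performance ratio requires at least $(1/2+\varepsilon)(1-5\eta)n_1$, which is larger. So on some graph the expected number of probes exceeds $\eta\gamma d\Delta n_1\ge\eta\gamma d\,(n+m)/3$. The theorem follows from the choice of $d$. □

## 7 The constant 1/2 cannot be lowered for probing algorithms

**Theorem 4** *For every fixed $\varepsilon>0$ there is a probing algorithm with $O(\log^4n)$ bits that has performance ratio $1/2-\varepsilon$ on unweighted bipartite graphs and makes $O(n+m)$ probes in expectation.*

The algorithm is modeled on the local simulation of the random greedy matching [17, 21, 5]. As in [15], every recursive call uses independent random choices.

**Proof.** Let $\eta$ be a small negative power of two and put $H=\eta^{-2}$. Hidden constants depend on $\eta$, and we may assume that $n$ is large. We write $u\sim v$ for adjacency.

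*The test.* The procedure $\mathrm{Test}(v,t)$ goes through the points $s$ of a Poisson process of rate $\deg(v)$ on $[0,t]$, in increasing order. For each point it calls $\mathrm{Test}(u,s)$ for a random neighbor $u$. It fails as soon as one of these calls succeeds, and it succeeds if none does. Let $f_v(t)$ be its probability of success and $g_v=\sum_{u\sim v}f_u$. Then

$$f_v(t)=\exp\Bigl(-\int_0^tg_v\Bigr).$$

Count a call at recursion depth $i$ with weight $\theta^i$, and let $a_v(t)$ be the expected total weight of the calls in $\mathrm{Test}(v,t)$. It is finite, being at most $e^{\theta nt}$. We have $a_v(0)=1$ and $a_v'=\theta f_v\sum_{u\sim v}a_u$. Put $A=\sum_va_v$ and $C=\sum_vf_v\sum_{u\sim v}a_u$. Differentiation gives

$$A'=\theta C,\qquad C'=(\theta-1)\sum_vf_vg_v\sum_{u\sim v}a_u .$$

For $\theta=1$ we get $C=2m$ at all times, so $A(H)=n+2mH$.

Now take $\theta=1+1/\ln^2n$. As $g_v$ is nonincreasing, $f_v(t)\le e^{-tg_v(t)}$. With $\mu(t)=\min(n,2\ln n/t)$ this gives $f_vg_v\le\mu f_v+1/n$. Hence $(A+C)'\le((\theta-1)\mu+2)(A+C)$. Since $\int_0^H\mu=O(\ln^2n)$, we obtain $A(H)=O(n^2)$ for this $\theta$.

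*The matching.* In a *trial*, every vertex $v$ runs $\mathrm{Test}(v,H)$ with the rate of the outermost process raised to $(1+\eta)\deg(v)$. This at most doubles $a_v$. Let $\tau_v$ be the point at which the test fails, or $H$ if it succeeds. Then $\Pr[\tau_v>t]=f_v(t)^{1+\eta}$ for $t<H$. Every edge $uv$ gets its own Poisson process of rate 1 on $[0,H]$. Each of its points below $\min(\tau_u,\tau_v)$ creates a copy of $uv$.

Put $y_v=1-f_v(H)$ and $Y=\sum_v y_v$. Substituting $f=f_v(t)$ shows that

$$\int_0^Hf_vg_v=y_v,\qquad\int_0^Hf_vg_v\ln(1/f_v)\le y_v.\tag4$$

Every edge has $Hf_u(H)f_v(H)\le y_v\le1$, and hence $y_u+y_v\ge1-\eta$. So $Y\ge(1-\eta)\nu(G)$. By (4) and $x^\eta\ge1-\eta\ln(1/x)$, the expected number of copies in a trial is

$$\sum_{uv\in E}\int_0^H(f_uf_v)^{1+\eta}\ge(1/2-\eta)Y.$$

The number of copies at $v$ in a trial has mean at most $y_v$. By (4), the expected number of ordered pairs of distinct copies at $v$ is at most $2y_v$ for copies of different edges, and at most $2Hy_v$ for copies of the same edge. So the variance is at most $(2H+3)y_v$.

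Let $k=\lambda^2$ be the least power of four that is at least $(2H+3)/\eta^3$. Take the copies of $K=(1-\eta)k$ independent trials, and let $D_v$ be their number at $v$. Delete all copies at vertices with $D_v>k$. For such a vertex $D_v\le(D_v-\mathbf ED_v)^2/(\eta^2k)$, so at most $\eta KY$ copies are deleted in expectation. Apply Halve to the rest. By Lemma 2 the resulting matching has expected size $(1/2-O(\eta))\nu(G)$ or more.

*Probes and memory.* All random choices are taken from the random data, so they can be repeated. To *list* the copies at $u$, compute $\tau_u$ in each trial and scan the neighbors of $u$. For every point $s<\tau_u$ of an edge $uv$, run the test of $v$ in that trial up to time $s$.

The matching edge at a vertex depends only on a neighborhood of constant radius. The algorithm explores this neighborhood for one vertex after the other, without going on from vertices that have more than $k$ copies. It writes each matching edge at its smaller end. Thus $u$ is listed $O(1+D_u)$ times.

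Consider a point $s$ at which listing $u$ calls a test of a neighbor $v$. Condition on this point, on $\tau_u\ge s$, and on the course of that test. The expectation of $D_u$ is then $O(1)+\ln(1/f_u(s))$. Indeed, the other trials contribute at most $K$, and the edge $uv$ at most $H+1$. The other edges contribute at most $\int_0^sg_u=\ln(1/f_u(s))$ before time $s$, and at most 1 after it.

With $\theta=1$, the expected number of probes spent on all listings of $u$ is therefore

$$O\Bigl(1+\deg(u)+\int_0^Hf_u^{1+\eta}\bigl(1+\ln(1/f_u)\bigr)\sum_{v\sim u}a_v\Bigr)=O\bigl(\deg(u)+a_u(H)\bigr),$$

because $f^\eta\ln(1/f)\le1/\eta$. The sum over $u$ is $O(n+m)$.

A call and its random choices are identified by its place in the recursion tree. So each stack entry holds a vertex, its degree and the index of a point. The algorithm halts early if an index exceeds $n^3$ or the depth exceeds $6\ln^3n$. By our two bounds on $A(H)$ and Markov's inequality, this has probability $O(1/n)$. It lowers the ratio by $O(1/n)$, and the memory is $O(\log^4n)$ bits. □

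## 8 Concluding remarks

If the graph is bipartite and its sides are given, one execution of lines 5–8 of Figure 1 with $\lambda=O(1/\varepsilon)$ suffices. The factors $2^{O(1/\varepsilon)}$ in Theorem 1 then become polynomial in $1/\varepsilon$. We do not know whether this is possible for arbitrary graphs, or whether the algorithm can be made deterministic.

Theorem 3 remains true if the algorithm may also ask whether two given vertices are adjacent. In $\mathcal G$ such a question is answered by probing one slot.

Theorem 4 relies on free random data and covers only unweighted bipartite graphs. We leave open whether an ordinary random access machine can reach ratio $1/2-\varepsilon$ for arbitrary weighted graphs in linear time with $o(n)$ bits.
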